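# Local optima created by order constraints in the Point Packing in a Square problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of spreading $n$ points in the unit square, so that their smallest distance is as large as possible, is often modelled with the symmetry-breaking constraints $x_1\le\dots\le x_n$. We determine, as $n\to\infty$, how many local optima these constraints create. The original formulation has at most $2^{O(n)}$ locally optimal values. We prove that the ordered formulation has $n^{n+o(n)}$, and so does the improved formulation of Costa [Discrete Applied Mathematics **161**:2901–2909, 2013]. Moreover, for each fixed $\varepsilon\in(0,1)$, there are $n^{n/2+o(n)}$ point sets that reach $1-\varepsilon$ times the optimal distance and are strict local optima of the ordered formulation, but are not local optima of the original one.

*Keywords:* symmetry breaking, local optima, nonconvex NLP, point packing in a square

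## 1. Introduction

Packing equal circles in a square is a standard test for global optimization methods [1]. We use its formulation in terms of points.

> Point Packing in a Square (PPS). Given $n\ge4$, find $n$ points of $[0,1]^2$ whose smallest pairwise distance $m$ is as large as possible.

The *original formulation* is
$$\max\{\alpha:\ (x_i-x_j)^2+(y_i-y_j)^2\ge\alpha\ \ (i<j),\quad x,y\in[0,1]^n\}.\tag{P}$$
The optimal distance $m^*$ satisfies $L_n\le m^*\le U_n$ [1], where
$$L_n=\sqrt{\frac{2}{\sqrt3\,n}},\qquad U_n=\frac1{n-1}+\sqrt{\frac1{(n-1)^2}+\frac2{\sqrt3\,(n-1)}}\sim L_n .$$
The *ordered formulation* (O) is obtained by adjoining $x_1\le\dots\le x_n$.

Let $k(n)=2+\max\{0,\lfloor 1/(2U_n)-\sqrt2/2\rfloor\}$. Costa's *improved formulation* [2], denoted by (I), amounts to (O) with these further constraints:

- the first $k(n)$ points lie on the left side, and the last $k(n)$ on the right side;
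- in each of these two groups, consecutive ordinates increase by an amount in $[L_n,\min\{1,2U_n\}]$, and the first and last are within $\min\{U_n,\frac12\}$ of $0$ and $1$, respectively;
- for even $n$, the first gap on the left is at most the first gap on the right;
- $x_{\lceil n/2\rceil}\le\frac12$;
- the triangular inequalities $x_j-x_i+y_i+y_j\ge\max\{1,1/U_n\}\,\alpha$ hold for $i<j$ not in the same group.

In the experiments of [2], (I) gave much better upper bounds than (P), but on most of the larger instances it gave worse packings. This suggests a question. Order constraints remove the relabelled copies of each local optimum, but how many new local optima do they introduce?

The effect of order constraints on convex relaxations of PPS was analysed by Anstreicher [3] and Khajavirad [4]. The evidence on their effect in solvers is mixed. Costa, Hansen and Liberti [5] report that their symmetry-breaking constraints help local solvers find feasible solutions, while Berthold et al. [6] find that symmetry breaking can degrade performance for polygons and polyhedra. For discrete problems, Prestwich and Roli [7] observed that it can create local optima. We know of no earlier estimate of their number for PPS.

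We show that the number of locally optimal values rises from at most $2^{O(n)}$ for (P) to $n^{n+o(n)}$ for (O) and (I) (Theorem 1). The values used in that proof are far below $m^*$. We therefore also count the point sets with $m\ge\mu$ that are strict local optima of (O). For fixed $\varepsilon\in(0,1)$ and $1/n\le\mu\le(1-\varepsilon)m^*$, their number is $(1/\mu)^{n+o(n)}$ (Theorem 2).

## 2. Local optima of the ordered formulation

This section begins with the upper bounds. We then give a sufficient condition for local optimality, and a general way of building configurations that satisfy it.

The *value* of a local optimum is $m=\sqrt\alpha$. A local optimum is *strict* if all other nearby feasible solutions have smaller $\alpha$. A point set is called a strict local optimum if some labelling of it is one. It is *spurious* if it is not a local optimum of (P).

### 2.1. Upper bounds

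We use two known facts.

**Property 1** (Milnor [8])**.** *A subset of $\mathbb R^N$ defined by polynomial equations of degree at most two has at most $2\cdot3^{N-1}$ connected components.*

**Property 2** (see Turán [9])**.** *There are $2^{O(n)}$ unlabelled planar graphs on $n$ vertices.*

Part (a) below is a routine consequence, included for comparison. It agrees with the exponential growth predicted by Stillinger [10] for particle systems.

**Proposition 1.** *There is a constant $C$ such that:*

*(a) (P) has at most $C^n$ locally optimal values, and at most $C^n$ point sets are strict local optima of (P);*

*(b) (O) and (I) have at most $(Cn)^n$ locally optimal values;*

*(c) every strict local optimum of (O) has $m\ge1/n$, and for $1/n\le\mu\le1$ at most $(C/\mu)^n$ point sets with $m\ge\mu$ are strict local optima of (O).*

*Proof.* The triangular inequalities can be dropped without changing the feasible set, because $x_j-x_i+y_i+y_j\ge m$ and $m\le\min\{1,U_n\}$. We may disregard the single value $m=0$; in (P) and (O) it is not locally optimal, since the ordinates can be perturbed. The contact graph, which joins the pairs at distance $m$, is planar. Hence $O(n)$ constraints are active.

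Fix the active constraints $g_i\ge0$. The functions $g_i$ are convex, so every direction satisfying their linearizations is feasible. By Farkas' lemma, a local optimum extends to a solution of
$$g_i=0\ \text{ for all } i,\qquad \nabla\alpha+\sum_i\lambda_i\nabla g_i=0 .$$
This system has $O(n)$ unknowns, and hence $2^{O(n)}$ components. Each component is connected by piecewise smooth paths, along which $d\alpha=-\sum\lambda_i\,dg_i=0$. So each active set gives $2^{O(n)}$ values.

At a strict local optimum the gradients $\nabla g_i$ span the whole space. Otherwise a direction orthogonal to all of them, with a suitable sign, would be feasible and would not decrease $\alpha$. A strict local optimum is thus an isolated solution of the equations $g_i=0$, and there are $2^{O(n)}$ of these.

By Property 2, (P) has $2^{O(n)}$ active sets up to relabelling, while (O) and (I) have at most $n!\,2^{O(n)}$ active sets. This proves (a) and (b).

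For (c), every component of the contact graph touches the top and bottom sides, since otherwise it could be translated vertically. Each component therefore has at least $1/m$ points. So $m\ge1/n$, and there are at most $nU_n=O(\sqrt n)$ components.

The solution set of the active equations is determined by the graph, the incidences with the sides, and the partition of the points by abscissa. Up to relabelling, the first two have $2^{O(n)}$ possibilities. To encode the partition, record for each point its strip index $\lfloor x_i/m\rfloor$ and the rank of $x_i$ among the distinct abscissae in that strip. Indices of adjacent points differ by at most one, so the indices have $3^n(n+1)^{O(\sqrt n)}$ possibilities. A strip holds $O(1/m)$ points, so each rank has $O(1/\mu)$ possibilities. □

### 2.2. Jamming points between the sides of the square

From now on we rescale so that the minimum distance is $1$ and the square is $[0,\ell]^2$. The value is then $1/\ell$. For $|d|<1$ put
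$$h(d)=\sqrt{1-d^2},\qquad \tau(d)=d/h(d).$$

A *step* $d$ is a directed edge with vector $(d,h(d))$. A *tower* is a finite set of points, joined by steps, with one source (the *bottom*) and one sink (the *top*). It is *separated* if any two points not joined by a step are at distance greater than $1$. The abscissae of its points are its *rails*. A *bend* is a point with exactly one incoming and one outgoing step, the two being non-parallel.

To *stack* two towers, join the top of the first to the bottom of the second by a vertical step. To *pad* a tower, append vertical steps to its top. Both operations preserve separation.

The idea is that active order constraints can transmit horizontal forces between distant points of one rail. A *flow* is a unit flow $\varphi$ from bottom to top, positive on every step. The *force* at a point $p$ is
$$f(p)=\sum_{\text{steps into }p}\varphi\,\tau(d)-\sum_{\text{steps out of }p}\varphi\,\tau(d).$$
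It is nonzero at a bend. Summing $f$ over each rail gives the *load*, a function on the rails with sum zero.

Write $\delta_x$ for the indicator of rail $x$, put $\Delta_{x,x'}=\delta_{x'}-\delta_x$, and let $\|\cdot\|$ denote the $1$-norm. A step between rails $x<x'$, in either direction, contributes $\varphi\,\tau(x'-x)\Delta_{x,x'}$ to the load.

If each point $p$ has a velocity $(e_p,u_p)$, the *rate* of a step $d$ from $p$ to $p'$ is
$$u_{p'}-u_p+\tau(d)(e_{p'}-e_p).$$
This is a positive multiple of the derivative of its length. A *motion* is a choice of velocities with all rates zero and with $e$ constant on each rail. In a motion, $u$ changes along a path by $-\langle g,e\rangle$, where $g$ is the load of that path under unit flow.

A *module* is a separated tower, with extreme rails $\xi<\xi'$, such that:

- **(M1)** some flow has load $F\Delta_{\xi,\xi'}$ with $F>0$;
- **(M2)** in every motion with $u_{\rm top}=u_{\rm bottom}$, the function $e$ is constant;
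- **(M3)** every rail contains a bend, and some bend with abscissa in $(\xi,\xi')$ lies on every path from bottom to top.

Its *width* is $\xi'-\xi$. These conditions are preserved by padding, by mirroring, and by turning the tower upside down and reversing its steps.

The next proof adapts the classical argument that combines a positive stress with infinitesimal rigidity; see Connelly [11].

**Lemma 1.** *Suppose that modules of height $\ell$ are placed so that the rectangles between their extreme rails tile $[0,\ell]^2$, and that points of different modules are at distance greater than $1$. Then their union is a spurious strict local optimum of (O).*

*Proof.* In each module take the flow of (M1) and divide it by $F$. The total load is then $\Delta_{0,\ell}$. Label the points by increasing abscissa and, within a rail, by nonincreasing force.

Suppose this is not a strict local optimum. A limit of normalized displacements gives nonzero velocities $(e,u)$ that have nonnegative rates and respect the active linear constraints. Hence
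$$0\le\sum_{\text{steps}}\varphi\cdot\text{rate}=\sum_{\text{modules}}\frac{u_{\rm top}-u_{\rm bottom}}F+\sum_pf(p)e_p.\tag{1}$$
In every module $u_{\rm top}\le0\le u_{\rm bottom}$. On a rail with $s$ points we have $f_1\ge\dots\ge f_s$ and $e_1\le\dots\le e_s$, and the forces are not all zero.

On a rail in $(0,\ell)$ the forces sum to zero, so their proper partial sums are positive. Thus
$$\sum_if_ie_i=-\sum_{i<s}(f_1+\dots+f_i)(e_{i+1}-e_i)\le0,$$
with equality only if $e$ is constant on the rail. On rail $0$ we have $f_i\le0\le e_i$ and $f_s<0$. The contribution is again nonpositive, and it vanishes only if all $e_i=0$. Rail $\ell$ is symmetric.

So equality holds throughout (1), and each module undergoes a motion with $u_{\rm top}=u_{\rm bottom}=0$. Adjacent modules share a rail, so (M2) gives $e=0$. Then $u=0$, a contradiction.

For spuriousness, choose in each module a bend $z$ as in the second part of (M3). Give a point at height $y$ the velocity $(0,y)$ if it is below $z$, and $(0,y-\ell)$ if it is above. All steps not incident to $z$ lengthen to first order. The two steps at $z$ are linearly independent, so some velocity of $z$ lengthens both. Since $z$ is interior to the square, this is a feasible direction for (P) that increases $m$. □

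A *zigzag* is a path with steps $(d,-d)$. A *cell* is a tower consisting of a left and a right branch with common ends. We use two kinds:

- a *diamond* of half-width $d\in[\frac35,\frac45]$, with branches $(-d,d)$ and $(d,-d)$;
- the *octagon*, with branches $(-\frac35,-\frac35,\frac35,\frac35)$ and $(\frac45,0,0,-\frac45)$, both of height $\frac{16}5$.

Any tower made by joining cells and steps with $|d|\le\frac45$ end to end is separated. Indeed, nonadjacent points on a common path differ in height by at least $\frac65$, and inner points of opposite branches differ in abscissa by at least $\frac65$.

The *vector* $r$ of a cell is the load of its right branch minus that of its left branch, each under unit flow. Every motion satisfies $\langle r,e\rangle=0$. If the right and left branches carry $\frac12+t$ and $\frac12-t$, the load exceeds its value at $t=0$ by $tr$. For a diamond with ends on rail $c$,
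$$r=2\tau(d)(\delta_{c-d}-2\delta_c+\delta_{c+d}).\tag{2}$$
For the octagon and $e(x)=x$, we have $\langle r,e\rangle=\frac{32}{15}-\frac95\ne0$.

Given $\ell_0$, an *adjustable module* is a family with one module of each height $\ell\in[\ell_0,\ell_0+1]$, subject to two conditions. The width is greater than $1$ and is continuous and nonincreasing in $\ell$. Every point within distance $1$ of an extreme rail is at most $\ell_0/3$ above the bottom.

**Lemma 2.** *Fix $\gamma>0$ and let $\ell_0$ be sufficiently large. Adjustable modules of total width at most $(1-\gamma)\ell_0$ can be completed, for some $\ell\in[\ell_0,\ell_0+1]$ and with at most $60\ell_0$ further points, to an arrangement as in Lemma 1. Every point within distance $1$ of a vertical side of the square is then within distance $13$ of a horizontal side.*

*Proof.* For an integer $\omega\ge4$ and $\lambda\in[\frac35,\frac45]$, define a *plain module* on the rails $j\lambda$, $0\le j\le\omega$, as follows. Take the path through the rails with indices
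$$2,1,0,1,0,1,2,\dots,\omega-1,\omega,\omega-1,\omega,\omega-1,\dots,2 .$$
At the first visit to each of $1,\dots,\omega-1$, insert two diamonds of half-width $\lambda$. The tower has fewer than $8\omega$ points and height $6\omega h(\lambda)$.

With $t=0$ in all diamonds, the steps between any two consecutive rails carry total flow $6$. This gives (M1). By (2), $e$ is affine in every motion. If its slope is $\beta$, then $u_{\rm top}-u_{\rm bottom}=-6\omega\lambda\tau(\lambda)\beta$, which gives (M2). The side points of the diamonds and the second visit to index $1$ give (M3).

Let $\rho(\ell)$ be the total width of the given modules. Put $D=\ell_0-\rho(\ell_0)$ and $\omega=\lfloor D/21\rfloor$. Thirty plain modules of height $s\in[3.6\omega,4.8\omega]$ have total width
$$\sigma(s)=5\sqrt{36\omega^2-s^2},$$
which decreases from $24\omega$ to $18\omega$. Since $D=21\omega+O(1)$, there is an integer $p$ with
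$$\sigma(\ell_0-p)\ge D>\sigma(\ell_0+1-p),$$
both arguments being in range. Pad each plain module with $p$ steps. The function $\rho(\ell)+\sigma(\ell-p)-\ell$ is nonnegative at $\ell_0$ and negative at $\ell_0+1$. Choose $\ell$ where it vanishes.

Place all modules side by side, with a plain module first and a mirrored plain module last. Turn every second module upside down. Near a shared rail, one module occupies only the lowest third of the square and the other only the highest third. So points of different modules are more than $1$ apart. Finally, a plain module comes within distance $1$ of its left rail only during its first $13$ steps. □

### 2.3. Fixing the abscissae

We now show that many prescribed rails can be held in place using few points. Using parallelograms to enforce linear relations is an idea from the theory of linkages that goes back to Kempe [12]. Here the additional difficulty is that every edge must be in compression.

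Fix an integer $W\ge10$. The *coarse rails* are the numbers $j/5$ in $[0,W]$. A *fine rail* is any other number in $[\frac45,W-\frac45]$ of the form $j/(5\cdot2^\kappa)$. Its *level* is the least such $\kappa$. Coarse rails have level $0$.

**Lemma 3.** *Fix $W$ and $B>0$. Let $X_0$ be a nonempty set of fine rails of level at most $\kappa$, and let $J\ge0$ be an integer. There are a number $F\ge0$ and a separated tower with the following properties.*

*(a) Its ends are on rail $W$, and its rail set $X\subset[0,W]$ contains $X_0$ and all coarse rails. Both $F$ and the number of points are $O_{W,B}(\kappa|X_0|+J)$.*

*(b) For every zero-sum function $g$ on $X$ with $\|g\|\le B$, some flow has load $F\Delta_{0,W}+g$.*

*(c) Every motion has $e$ constant, and every rail contains a bend.*

*(d) For each $0\le j\le J$, one can delete $j$ points while keeping the height and properties (a)–(c).*

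*Proof.* *The cells.* For a fine rail $c$, let $c^-<c<c^+$ be the two coarse rails whose distances from $c$ lie in $(\frac35,\frac45)$. The *diamond of $c$* has its ends on $c$. One side point is on $c^-$ if $c\le W/2$, and on $c^+$ otherwise. The other side point is on $2c-c^-$ or $2c-c^+$, which is a coarse or fine rail of lower level.

Close $X_0$ under taking these side rails, and add all coarse rails. The resulting set $X$ has at most $\kappa|X_0|$ fine rails. The *basic cells* are the diamonds of these fine rails, all diamonds of half-width $\frac35$ or $\frac45$ on coarse rails, and the octagon with ends on rail $2$.

We claim that every zero-sum $g$ on $X$ is a combination of the vectors of the basic cells,
$$g=\sum_i\theta_ir_i,\qquad|\theta_i|\le C_1\|g\|,\tag{3}$$
where $C_1$ depends only on $W$.

Treat the fine rails by decreasing level. By (2), subtracting a multiple of the vector of the diamond of $c$ moves $g(c)$, in equal halves, to rails of lower level. This does not increase the norm, and the coefficient has absolute value at most $\|g\|/3$. It remains to show that the vectors of the coarse cells span the zero-sum functions on the coarse rails.

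Let $e$ be orthogonal to these vectors, and let $E$ denote the shift of the sequence $(e(j/5))_j$. Then $(E^3-1)^2e=0$ and $(E^4-1)^2e=0$ wherever these are defined. Extend the sequence to $\mathbb Z$ by the first recurrence. The sequence $(E^4-1)^2e$ satisfies that recurrence and has six consecutive zeros, so it vanishes identically. The two polynomials have greatest common divisor $(E-1)^2$, so $e$ is affine. The octagon forces it to be constant. This proves (3).

*The tower.* Fix an integer $K>2+2C_1(B+5W)$. Start with the path from rail $W$ to rail $0$ and back, with steps $\pm\frac15$. At points of this path on the appropriate rails, insert:

- $K$ copies of each coarse basic cell;
- for each fine $c\in X$, a step from $c^-$ to $c$, then $K$ copies of the diamond of $c$, then a step back;
- for each fine $c\in X$, a zigzag from $c^-$ to $c$ and back;
- $3J$ spare copies of one coarse diamond.

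This tower has $S=O_{W,B}(\kappa|X_0|+J)$ points. Every rail contains a bend, and (3) gives the rest of (c). With $t=0$ in all cells, the load has norm $O(S)$. We now insert further zigzags at points of the initial path to balance it.

*Balancing.* Treat the fine rails by decreasing level. A zigzag from $c^-$ to $c$ raises the load at $c$ by an amount in $[\frac32,\frac83]$, and one from $c^+$ lowers it by such an amount. Neither affects another fine rail. So if the current load at $c$ is $v$, at most $|v|$ zigzags bring it into $[-3,3]$.

By (2), a common parameter $|t|\le1/K$ in the $K$ diamonds of $c$ cancels the remainder. This passes a load of norm at most $3$ to lower levels. Altogether $O(S+|X|)=O(S)$ zigzags are used.

The load is now $\sum_jF_j\Delta_{j/5,(j+1)/5}$, with $F:=\max_j|F_j|=O(S)$. A zigzag across the $j$th gap adds $2\tau(\frac15)\in(\frac25,\frac12)$ to $F_j$. With $O(WS)$ such zigzags we bring every $F_j$ within $\frac12$ of $F$. The load becomes $F\Delta_{0,W}+g_0$ with $\|g_0\|\le5W$. The tower is now complete, and (a) holds.

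Given $g$, apply (3) to $g-g_0$ and add $\theta_i/K$ to $t$ in the $K$ copies of the $i$th basic cell. By the choice of $K$, all parameters satisfy $|t|<\frac12$. This proves (b).

For (d), group the spare diamonds in triples. In $j$ of the triples, delete the left point of one diamond, which amounts to $t=\frac12$, and put $t=-\frac14$ in the other two. The load is unchanged. □

Fix also $B_1>0$, and let $F_1\ge0$. A *payload* is a separated tower such that:

- its rails are coarse or belong to $X_0$;
- its bottom is on rail $2$, and its top has abscissa in $[2,W-2]$;
- some flow has load $F_1\Delta_{0,W}+g$ with $\|g\|\le B_1$.

**Lemma 4.** *There is a tower, called the frame, with at most $F_1+O_{W,B_1}(\kappa|X_0|+J)$ points and depending on a parameter $w<1$, such that stacking any payload on it gives a module of width $W+w$. Its height is a continuous decreasing function of $w$ whose range is an interval of length $2$. For each $j\le J$, one can delete $j$ of its points without affecting these statements or its height.*

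*Proof.* Take the tower of Lemma 3 with $B=B_1+33$. Continue it with
$$q=5+\lceil3(F+F_1)/8\rceil$$
zigzags from rail $W$ to rail $W+w$, and then with steps $-\frac15$ as far as rail $2$. Let $s=h(w)$ range over $[\frac35,\frac35+\frac1q]$. Then $w\in[\frac35,\frac45]$, and the height $2qs$ of the zigzags varies by $2$.

We have $\tau(w)=\frac43$ at $s=\frac35$, and $d\tau(w)/ds=-1/(s^2w)\in(-5,0)$. Therefore
$$F_2:=2q\tau(w)-F-F_1\in[0,16].$$
By Lemma 3(b), the first part of the frame has a flow with load
$$(F+F_2)\Delta_{0,W}-g-\tau(\tfrac15)\Delta_{2,W}.$$
The total load is then $2q\tau(w)\Delta_{0,W+w}$, which gives (M1).

In a motion, $e$ is constant on $X$, so $u_{\rm top}-u_{\rm bottom}=-2q\tau(w)(e(W+w)-e(W))$. This gives (M2). Lemma 3(c) and the bends of the $q$ zigzags on rails $W$ and $W+w$ give (M3). The deletions are those of Lemma 3(d). □

Suppose such a module has height at most $\ell_0$, and its points within distance $1$ of the extreme rails are at most $\ell_0/3$ above its bottom. Since its height varies by $2$, a fixed number of padding steps makes it adjustable.

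## 3. Counting results

We apply Lemma 4 to two kinds of payload. The first can have many different heights. The second has many shapes of the same height, and is almost as dense as the hexagonal packing. Throughout, $n$ is large and
$$\kappa=\lceil5\log_2n\rceil,\qquad\eta=2^{-\kappa}.$$
Implied constants may depend on $\varepsilon$.

### 3.1. Locally optimal values

**Theorem 1.** *Each of the formulations (O) and (I) has $n^{n+o(n)}$ distinct locally optimal values.*

*Proof.* The upper bound is Proposition 1(b). For the lower bound, fix $\varepsilon\in(0,\frac12)$ and a power of two $R\ge(1240/\varepsilon)^2$. Put
$$W=R-1,\quad a=\frac WR,\quad b=\lceil\log^2n\rceil,\quad T=\Big\lfloor\frac{(1-\varepsilon)n}{b(R+1)}\Big\rfloor .$$
Let $s_i=i+2Ti^2$ for $1\le i\le T$. A nonzero difference $s_{i'}-s_i$ determines $(i,i')$: reduction modulo $2T$ gives $i'-i$, and then $i'+i$ follows. For $1\le j<R$, the $j$th *window* consists of the $T$ fine rails $ja+s_i\eta$. Let $X_0$ be the union of the windows.

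*The payloads.* A *row* is a path of $R$ steps between rails $0$ and $W$ that visits one rail of each window in order. It is separated, because nonadjacent points differ in abscissa by more than $1$. Stack a path from rail $2$ to rail $0$, then $bT$ rows in alternating directions, then a path back to rail $2$. The two connecting paths are monotone, with steps $\pm\frac15$.

We require that, in each window, the indices $i$ used by successive rows form a concatenation of $b$ permutations of $\{1,\dots,T\}$. This gives $(T!)^{b(R-1)}$ towers.

Every step of a row has $|d|=a+O(n^{-2})$. So each tower is a payload with $B_1=3$ and
$$F_1=bT\tau(a)\le n/\sqrt R .$$
Since $h(a)<\sqrt{2/R}$, its height is at most $2n/\sqrt R+O(1)$.

*Their heights.* Each step of a row has $|d|=v\eta$ for an integer $v$, and height $\eta\sqrt{4^\kappa-v^2}$. Write $4^\kappa-v^2=\chi v'^2$ with $\chi$ squarefree and $v'>0$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [13]. The steps outside the rows have a fixed total height, and all coefficients $v'$ are positive. Hence the height $H$ of the payload determines the set of numbers $\chi$ that occur. This set has at most $n$ elements.

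A given $\chi$ arises from at most $6(2\kappa+1)$ integers $v$. Indeed, $v+v'\sqrt{-\chi}$ is an algebraic integer of norm $4^\kappa$, and an imaginary quadratic field has at most $2\kappa+1$ integral ideals of this norm and at most six units.

It follows that $H$ confines the pairs $(i,i')$ used by a row in consecutive windows to a set $G$ with
$$|G|\le T+6(2\kappa+1)n=O(T\log^3n).$$
Let $\deg(i)$ be the number of pairs in $G$ with first entry $i$. Given the indices in one window, those in the next can be chosen in at most
$$\prod_i\deg(i)^b\le(|G|/T)^{bT}=n^{o(n)}$$
ways. So at most $(T!)^bn^{o(n)}$ payloads have height $H$, and the number of distinct heights is at least
$$(T!)^{b(R-2)}n^{-o(n)}\ge n^{(1-2\varepsilon)n}.\tag{4}$$

*From heights to values.* Take $J=0$ and $\ell_0=10n/\sqrt R$. The frame has at most $n/\sqrt R+o(n)$ points, so frame and payload together have height less than $\ell_0/3$. After padding, Lemmas 2 and 1 give a local optimum of (O) of value $1/\ell$. Its number of points is at most
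$$(1-\varepsilon)n+62\ell_0\le(1-\varepsilon/2)n .$$

The number $\ell$, the integer $\omega$ and the padding of the plain modules determine the width of the plain modules, and hence $w$. Together with the padding of the remaining module, they determine $H$. These three integers are at most $n$. So each value $1/\ell$ comes from at most $(n+1)^3$ of the heights in (4).

*Completion to $n$ points.* Return to the unit square, where the minimum distance is $1/\ell=O(1/n)$. On each vertical side add $k=k(n)$ points, with ordinates $(i-\frac12)/k$. Since $k>1/(2U_n)$ and $1/k\sim2L_n$, they satisfy the constraints of (I) on the two side groups. By the last statement of Lemma 2, they are farther than $1/\ell$ from the old points.

Add further points, each at distance at least $1/\ell$ from all previous ones, until there are $n$. This is possible because $n$ discs of radius $1/\ell$ have total area $o(1)$.

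Label the points by nondecreasing abscissa, with the two side groups first and last, keeping the relative order of the old points. If $x_{\lceil n/2\rceil}>\frac12$, mirror the middle $n-2k$ points and reverse their order. This preserves the local optimality of the old points. The triangular inequalities are redundant, so the result is feasible for (I), and hence for (O).

Every nearby feasible solution restricts to a nearby feasible solution of (O) on the old points. Its value therefore cannot exceed $1/\ell$. So both formulations have at least $n^{(1-2\varepsilon)n}/(n+1)^3$ locally optimal values, and $\varepsilon$ is arbitrary. □

### 3.2. Strict local optima above a given distance

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $\mu=\mu(n)$ satisfy $1/n\le\mu\le(1-\varepsilon)m^*$. The number of $n$-point sets with $m\ge\mu$ that are strict local optima of (O) is $(1/\mu)^{n+o(n)}$. The same estimate holds for the spurious ones among them.*

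*Proof.* The upper bound is Proposition 1(c). For the lower bound, fix dyadic rationals $d_1>\sqrt3/2$ and $d_2>0$, and an integer $W\ge10$, such that
$$a:=d_1+d_2<1,\qquad\frac{a(W+1)}{W-5}\le\frac{\sqrt3}{2(1-\varepsilon)}.\tag{5}$$
Let $R=\lfloor(W-5)/a\rfloor+1$ and $z_j=2+ja$ for $0\le j<R$. Put
$$\ell_0=\min\Big\{\frac1\mu-1,\frac n{\log^2n}\Big\},\quad T=\Big\lfloor\frac{\ell_0}{\log^2n}\Big\rfloor,\quad J=\Big\lceil\frac{\ell_0}{\log n}\Big\rceil,\quad N=\Big\lfloor\ell_0-\frac{\ell_0}{\sqrt{\log n}}\Big\rfloor .$$
Since $1/n\le\mu\le(1-\varepsilon)U_n$,
$$\ell_0^2\ge(1-o(1))\frac{\sqrt3\,n}{2(1-\varepsilon)^2},\qquad\log T\sim\log\frac1\mu.\tag{6}$$

*The payloads.* A *column* at $z_j$ is a path of $N$ steps from rail $z_j$ to itself that uses only the rails $z_j+i\eta$, $0\le i<T$. There are $T^{N-1}$ columns. The height of a column depends only on the multiset of its values $|d|$, which has at most $2^{N+T}$ possibilities. Fix a height shared by at least $T^{N-1}2^{-N-T}$ columns.

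For each $j$, choose any column of this height at $z_j$, with bottom $P_j$ and top $Q_j$. Position the columns so that the steps $(d_1,d_2)$ lead from $P_j$, through a new point $A_j$, to $P_{j+1}$. The steps $(d_2,d_1)$ then lead from $Q_j$, through a new point $A'_j$, to $Q_{j+1}$. This gives a tower with bottom $P_0$, top $Q_{R-1}$ and rails in $[2,W-2]$.

*Separation.* Replacing all columns by vertical ones moves each point by at most $T\eta+N(T\eta)^2=o(1)$. So it suffices to check separation for vertical columns, with a margin independent of $n$. Write $h_1=h(d_1)$, so that $d_2^2<h_1<\frac12$, and put
$$\theta=h_1+h(d_2)-1\in[h_1-d_2^2,\tfrac12).$$
Nonadjacent points on a common path differ in height by at least $1+\theta$.

Group the $j$th column with $A_{j-1}$ and $A'_j$, where these exist. Each group lies on one path, and nonconsecutive groups are at horizontal distance at least $2d_1$. For consecutive groups, the pairs not on a common path are of three types.

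- The point $A_j$ and a point of column $j$ other than $P_j$, or $A'_j$ and a point of column $j+1$ other than $Q_{j+1}$. The squared distance is at least $d_1^2+(1-h_1)^2=2-2h_1>1$.
- The points $A_j$ and $A'_j$. Their distance is at least $N$.
- A point of column $j$ and a point of column $j+1$. The squared distance is at least $a^2+\theta^2\ge1+2d_1d_2$.

So the tower is separated. Under any flow its load has norm at most $2\sum_{\rm steps}|\tau(d)|\le8R\tau(d_1)+1$. It is thus a payload with $F_1=0$ and constant $B_1$. Here $X_0$ consists of the $O(T)$ fine rails that these towers can use.

*Assembly.* The frame has $O(\ell_0/\log n)$ points, and the payload has height $N+O(1)$. Padding therefore gives an adjustable module with $\nu\sim R\ell_0$ points. Take $M=\lceil n/\nu\rceil\sim n/(R\ell_0)$ such modules, choosing all their columns independently. By (5) and (6), their total width is at most
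$$M(W+1)\le(1+o(1))\frac{\sqrt3\,n}{2(1-\varepsilon)\ell_0}\le(1-\varepsilon+o(1))\ell_0 .$$
Lemma 2 completes them to an arrangement with at least $n$ points and at most $n+\nu+60\ell_0=n+O(n/\log^2n)$ points. Up to $MJ\ge n/(2R\log n)$ points may be deleted from the frames, so we can leave exactly $n$. By Lemma 1, the result is a spurious strict local optimum of value $1/\ell\ge1/(\ell_0+1)\ge\mu$.

Neither $\ell$ nor the points outside the columns depend on which columns are chosen. Different choices therefore give different point sets. Since $RMN\sim n$, their number is at least
$$\big(T^{N-1}2^{-N-T}\big)^{RM}=(1/\mu)^{n+o(n)}.\qquad\square$$

**Corollary 1.** *The number of point sets that are spurious strict local optima of (O) is $n^{n+o(n)}$. For each fixed $\varepsilon\in(0,1)$, the number of those with $m\ge(1-\varepsilon)m^*$ is $n^{n/2+o(n)}$.*

*Proof.* For the first statement, take $\mu=1/n$ in Theorem 2 and use Proposition 1(c). For the second, take $\mu=(1-\varepsilon)m^*=\Theta(n^{-1/2})$. □

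## 4. Conclusion

One might expect order constraints to divide the number of local optima of PPS by about $n!$. In fact (P) has at most $C^nn!=n^{n+o(n)}$ labelled strict local optima, representing at most $C^n$ point sets, while (O) has $n^{n+o(n)}$ geometrically different ones. Superexponentially many remain within any fixed relative distance of the optimum. The further constraints of (I) leave the number of locally optimal values at $n^{n+o(n)}$.

These results are consistent with the proposal in [2] to use (P) for finding packings and (I) for bounding. They are asymptotic, however, and do not measure basins of attraction, so they do not by themselves explain the behaviour of a solver on small instances. Also, the optima constructed in Theorem 2 share one value for given $n$ and $\mu$. We do not know whether (O) has $n^{n/2+o(n)}$ distinct locally optimal values above $(1-\varepsilon)m^*$.
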